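# What Continuous Symmetry Buys in Predictive Inference with Linear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SymmPI method of Dobriban and Yu turns invariance under a compact group into prediction sets with guaranteed coverage, but these sets may be unbounded. We ask when any valid method can be informative, and how short its sets can be. The data form a finite-dimensional vector whose law is invariant under a compact orthogonal group and is otherwise arbitrary. A linear image is observed, and a linear functional is predicted.

For every such group, we find the exact miscoverage level below which no valid method always returns a set of finite length. For connected groups, the minimax length is comparable to the largest *Gaussian* prediction error allowed by the symmetry. The comparison factor depends only on the level $\alpha$ and an algebraic degree of the action. For tensors of order $d$ under $SO(p)$, with $p\ge6$ even and $\alpha\le1/10$, its worst case is $\alpha^{-d}$, up to constants depending only on $d$. Every nondegenerate model with a connected group also has a rational number $\nu$ of degrees of freedom, with minimax length $\alpha^{-1/\nu+o(1)}$ as $\alpha\to0$. The main tool is a dimension-free small-ball inequality for Haar measure.

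## 1 Introduction

A prediction set is useful only if it is both valid and small. Two classical examples show that symmetry can meet these demands in very different ways. With $n$ exchangeable observations, conformal prediction gives a bounded interval only at miscoverage levels $\alpha\ge1/(n+1)$. Under spherical symmetry, Student's interval is bounded at every level, and its length grows like $\alpha^{-1/n}$.

Dobriban and Yu (2023) placed such methods in one framework, SymmPI, which guarantees coverage for every compact group and every observation function. Their theorems do not bound the size of the sets. In their planar illustration, rotation invariance lets SymmPI exclude a strip, but the remaining region is unbounded. This leaves two basic questions. Which symmetries make prediction informative? And when they do, what is the cost of assuming only symmetry?

We answer these questions for finite-dimensional data $Z$, a linear observation $AZ$, and a scalar target $b^\top Z$. This covers missing coordinates, projections, pooled measurements, and band-limited fields sampled at finitely many sites. Our contributions are as follows.

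1. **An exact threshold.** For every compact group, Theorem 1 identifies the level $\alpha^*$ that replaces $1/(n+1)$. It is zero exactly when the target lies in the span of the observed functionals moved by the *identity component* of the group.

2. **A reduction to Gaussian prediction.** For every connected compact group, Theorem 2 shows that the minimax length is comparable to the value $\kappa$ of a convex program. Here $\kappa$ is the prediction error under the least favorable invariant Gaussian law. The factor depends only on $\alpha$ and a degree $D$ of the action. For rotation groups $SO(p)$, $p\ge3$, acting on tensors of order $d$, we have $D\le8d$ in every dimension. Algorithm 1 attains the bound. No such reduction holds for permutation groups.

3. **The sharp cost for tensors.** For tensors of order $d$ under $SO(p)$, with $p\ge6$ even and $\alpha\le1/10$, the worst ratio of minimax length to $\kappa$ has exact order $\alpha^{-d}$ (Theorem 3). For odd $p\ge5$, the exponent lies between $d$ and $2d$.

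4. **Degrees of freedom.** For connected groups, Student's power law extends to every model whose target is predictable but not already determined (Theorem 4). For sufficiently large tensors with separately rotated indices and missing entries, the degrees of freedom equal a fractional matching number of the observed pattern (Theorem 5).

> **Algorithm 1: Studentized SymmPI interval**
>
> **Input:** group $G$, matrix $A$, target $b$ with $\kappa<\infty$, level $\alpha$, observation $y=AZ$.
>
> 1. Find a linear predictor $a$ by solving the convex program (2).
> 2. Let $t_\alpha$ be the supremum over $z$ of the $(1-\alpha)$-quantile of $|(b-A^\top a)^\top gz|/\|Agz\|$, for $g$ uniform on $G$.
> 3. **Return** the interval $a^\top y\pm t_\alpha\|y\|$.

Section 2 sets up the problem, and Section 3 discusses earlier work. Section 4 presents the method and main results, and Section 5 treats tensors with missing entries. The small-ball inequalities and all proofs follow the references.

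**Notation.** Norms of vectors and tensors are Euclidean. We write $|S|$ for the Lebesgue measure of $S\subset\mathbb R$, and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change from line to line. Subscripts, when present, list everything they depend on.

## 2 Preliminaries

### 2.1 Group Theoretic Background

Let $G$ be a closed subgroup of $O(N)$, with Haar probability measure $\mu$. In expectations, $g$ has law $\mu$. When an abstract compact group acts orthogonally, $G$ is its image.

The group $G$ is a compact Lie group. Its identity component $G_0$ is a normal subgroup of finite index. A real analytic function on a component either vanishes identically or vanishes only on a null set.

For $X$ in the Lie algebra of $G$, let $\delta(X)+1$ be its number of distinct complex eigenvalues. Thus $\delta(X)\ge1$ for $X\ne0$.

**Definition 1 (Degree).** The *degree* $D$ of a nontrivial connected $G$ is the least integer such that every $h\in G$ can be written as
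$$h=e^{X_1}\cdots e^{X_m},\qquad \delta(X_1)+\dots+\delta(X_m)\le D,$$
with all $X_j$ in the Lie algebra.

The exponential map is onto, so $D\le N-1$. Often $D$ does not grow with $N$ at all.

**Proposition 1 (Degree of tensor actions).** Let a finite product of groups $SO(p_i)$, $p_i\ge3$, act on a finite family of tensors of order at most $d$, each index being rotated by one factor. Then $D\le8d$. For $U(p)$ acting on such a family over $\mathbb R^{2p}$, we have $D\le10d$.

### 2.2 Valid Rules and Their Length

A random vector $Z\in\mathbb R^N$ is *invariant* if $hZ=_dZ$ for every $h\in G$. Fix a matrix $A\neq0$ of rank $n$ and a vector $b$.

A *rule* is a jointly measurable family of sets $\mathcal C(y,U)\subset\mathbb R$, where $U$ is independent randomness. It is *valid at level* $\alpha\in(0,1)$ if
$$P\{b^\top Z\in\mathcal C(AZ,U)\}\ge1-\alpha\quad\text{for every invariant }Z.$$
Validity involves no moment assumptions. To compare lengths, we fix the scale and define the *minimax length*
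$$W(\alpha)=\inf_{\mathcal C\text{ valid}}\ \sup\big\{\mathbb E|\mathcal C(AZ,U)|:\ Z\text{ invariant},\ \mathbb E\|AZ\|^2\le1\big\}.$$

We also use the tail function
$$H(t)=\sup_z\ \mu\{g:|b^\top gz|>t\|Agz\|\}.$$
An invariant $Z$ has the same law as $gZ$, with $g$ independent of $Z$. Hence the interval $\pm t\|y\|$ is valid whenever $H(t)\le\alpha$.

Finally, let $\mathcal U$ and $\mathcal U_0$ be the smallest subspaces containing the rows of $A$ that are invariant under $G$ and $G_0$, respectively.

### 2.3 Examples

- **Setting (a): Permutation symmetry.** The group permutes coordinates, some of which are observed.
- **Setting (b): Exchangeable and rotation-invariant vectors.** The group $S_{m+1}\times O(p)$, $p\ge2$, acts on $Z_1,\dots,Z_{m+1}\in\mathbb R^p$. This is the rotational example of Dobriban and Yu.
- **Setting (c): Isotropic fields.** The group $SO(3)$ acts on a field on the sphere containing harmonics of degree at most $L$. The field is observed at finitely many sites.
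- **Setting (d): Separately rotation-invariant tensors.** The group $SO(p_1)\times\dots\times SO(p_d)$, $p_i\ge3$, acts on $\mathbb R^{p_1}\otimes\dots\otimes\mathbb R^{p_d}$. For $d=2$, this includes matrices with arbitrary singular values and independent uniformly random singular frames.

## 3 Related Works

Conformal prediction is developed in Vovk et al. (2005). Group-based extensions include Chernozhukov et al. (2018), Dobriban and Lin (2023), and SymmPI. Shen and Yu (2026) study conditional coverage under group symmetry. Bousias et al. (2026) use group averaging to improve conformal scores. Tibshirani et al. (2026) derive universality, impossibility, and optimality results under exchangeability from testing theory.

For partially observed arrays with permutation symmetry, Shao and Zhang (2023) give methods and impossibility results under adversarial missingness. Lunde et al. (2026) treat jointly exchangeable missingness. We are not aware of an earlier threshold formula or minimax length bound for general compact groups with partial observations.

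Several ingredients are classical. Hiding rare large values to prove impossibility goes back to Bahadur and Savage (1956). Least favorable covariances are standard in robust linear prediction (Kassam and Poor, 1985). That theory controls mean squared error, which does not by itself give a valid interval when the scale must be estimated from one realization. Our degrees of freedom are related to real log canonical thresholds (Watanabe, 2009), and Theorem 5 parallels Howald's (2001) formula for monomial ideals.

Carbery and Wright (2001) proved dimension-free small-ball bounds for polynomials under log-concave measures. Fefferman et al. (2024) proved an analogue for the unitary group, with dimension-dependent parameters. Theorem 6 and Proposition 1 remove that dependence.

Our proof restricts functions to circles, as Kane (2011) did for Gaussian polynomials, and uses Nazarov's (1993) inequality on each circle. It connects the circles through classical factorizations into involutions (Halmos and Kakutani, 1958; Wonenburger, 1966).

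## 4 Informative Prediction with Group Symmetries

### 4.1 Constructing Prediction Intervals

If $Z\sim N(0,\Sigma)$, the conditional variance of $b^\top Z$ given $AZ$ is $\min_a r_a^\top\Sigma r_a$, where $r_a=b-A^\top a$. Define
$$\kappa^2=\sup\Big\{\min_a r_a^\top\Sigma r_a:\ \Sigma\succeq0,\ h\Sigma h^\top=\Sigma\ \ \forall h\in G,\ \operatorname{tr}(A\Sigma A^\top)\le1\Big\}.\tag{1}$$
Section 8.3 shows that $\kappa<\infty$ exactly when $b\in\mathcal U$, and that in this case
$$\kappa^2=\min_{a,\,k\ge0}\big\{k:\ \mathbb E[g^\top r_ar_a^\top g]\preceq k\,\mathbb E[g^\top A^\top Ag]\big\}.\tag{2}$$

Take a minimizer $a$ and the test function $\psi(z)=|r_a^\top z|/\|Az\|$, with $0/0=0$. SymmPI retains those $z$ with $Az=y$ for which $\psi(z)$ is at most its $(1-\alpha)$-quantile over the orbit. When $t_\alpha<\infty$, all their target values lie in the interval of Algorithm 1. That interval is therefore valid, and our upper bounds on its length also apply to SymmPI with this test function.

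### 4.2 Theoretical Properties

#### 4.2.1 The Exact Threshold

A *flag* is a chain of subspaces $V_1\subset\dots\subset V_N=\mathbb R^N$ with $\dim V_j=j$. It describes data whose components have widely separated scales, with $V_1$ carrying the largest. Set
$$\alpha^*=\sup_{\text{flags}}\ \mu\big\{g:\ \text{for some }j,\ AgV_j=\{0\}\text{ and }b^\top gV_j\ne\{0\}\big\}.\tag{3}$$
This is the largest probability that the target sees a scale which the observation misses.

**Theorem 1 (Threshold for every compact group).**

1. $H(t)\downarrow\alpha^*$ as $t\to\infty$. Hence $W(\alpha)<\infty$ for $\alpha>\alpha^*$, and also for $\alpha=\alpha^*$ when $G$ is finite.
2. If $\alpha<\alpha^*$, every valid rule has infinite length with positive probability when $Z\sim N(0,I)$. Hence $W(\alpha)=\infty$.
3. The number $\alpha^*$ is an integer multiple of $1/[G:G_0]$. It is zero if and only if $b\in\mathcal U_0$.

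In particular, a connected group permits bounded prediction either at every level or at none.

#### 4.2.2 Length Guarantees for Connected Groups

**Theorem 2 (Reduction to the Gaussian problem).** Let $G$ be nontrivial and connected, of degree $D$, and let $b\in\mathcal U$. For all $\alpha\in(0,1)$,
$$2\Phi^{-1}(1-\alpha/2)\,\kappa\ \le\ W(\alpha)\ \le\ 2t_\alpha\ \le\ C_D\,\alpha^{-D-1/2}\,\kappa .$$

The lower bound holds even for a statistician who knows that the data are Gaussian and knows their covariance. The upper bound assumes only symmetry. At fixed $\alpha$ and $D$, they differ by a bounded factor, uniformly over groups, dimensions, observations, and targets.

For a single rotation group in even dimension, we determine the dependence on $\alpha$.

**Theorem 3 (Sharp cost for tensors).** Let $SO(p)$, $p\ge5$, act on a nonempty finite family of tensors of order $d\ge1$. Put $\delta=d$ for even $p$, and $\delta=2d$ for odd $p$.

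1. For every $A$, every $b\in\mathcal U$, and every $\alpha\in(0,1)$,
$$W(\alpha)\le2t_\alpha\le C_d\,\alpha^{-\delta}\kappa.$$
2. If we observe $Z_{1\cdots1}$ and predict $Z_{2\cdots2}$ in one of the tensors, then $\kappa=1$ and
$$W(\alpha)\ge(10\alpha)^{-d}/(4e)\qquad\text{for }\alpha\le1/10.$$

#### 4.2.3 Degrees of Freedom

Theorem 3 concerns the hardest observation model. Each individual model has its own rate.

**Theorem 4 (A Student-type law).** Let $G$ be connected. Suppose that $b\in\mathcal U$ and that $b$ is not in the row space of $A$. There is a rational number $\nu$ with
$$1/D\le\nu\le\min\{n,\dim G\}$$
such that
$$H(t)=t^{-\nu+o(1)}\quad(t\to\infty),\qquad W(\alpha)=\alpha^{-1/\nu+o(1)}\quad(\alpha\to0).$$

We call $\nu$ the *degrees of freedom* of $(G,A,b)$. Under spherical symmetry, it is Student's value $n$.

### 4.3 Computational Considerations

Program (2) is convex and involves only second moments of the entries of $g$. The multiplier $t_\alpha$ depends on the model but not on the data. It is a supremum over orbits, and we do not give an efficient general algorithm for it. Any upper bound on it preserves validity. The constants in our proofs are not optimized for numerical use.

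### 4.4 Examples Revisited

**Setting (a).** Let $G$ consist of the cyclic shifts of $N$ coordinates, and predict a coordinate from its $n<N$ predecessors. Then $\alpha^*=1-n/N$.

For the lower bound, let $V_j$ span the last $j$ coordinates. For the upper bound, the $n$ successors of a coordinate of largest absolute value all have it among their predecessors, so $H(1)\le1-n/N$. Although $\kappa\le n^{-1/2}$, the minimax length is infinite below $\alpha^*$. Thus Theorem 2 fails without connectedness.

**Setting (b).** Observe $Z_1,\dots,Z_m$, and predict the first coordinate of $Z_{m+1}$. Taking $V_1=\operatorname{span}(b)$ gives $\alpha^*\ge1/(m+1)$. Exchangeability gives $H(1)\le1/(m+1)$, so equality holds.

Rotations therefore do not move the threshold here. With $m=12$ and $\alpha=0.05$, as in the illustration of Dobriban and Yu, no valid method always returns a bounded region.

Now suppose that the second coordinate of $Z_{m+1}$ is also observed. Then $b\in\mathcal U_0$, and the threshold falls to zero. Under exchangeability alone, it stays at $1/(m+1)$.

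**Setting (c).** Every rotation is a single exponential, whose generator has at most $2L+1$ eigenvalues on this space. Hence $D\le2L$. Invariant covariance kernels are nonnegative combinations of Legendre polynomials $P_\ell$. For sites $x_1,\dots,x_m$ and target site $x_0$,
$$\kappa^2=\frac1m\min_a\max_{\ell\le L}\Big\{1-2\sum_i a_iP_\ell(x_0^\top x_i)+\sum_{i,j}a_ia_jP_\ell(x_i^\top x_j)\Big\}.$$
Minimax kriging thus gives valid intervals from one realization of any such field. The inflation factor depends only on $L$ and $\alpha$.

## 5 Tensors with Missing Entries

In Setting (d), the action is irreducible, so invariant covariances are multiples of the identity. Hence
$$\kappa=\operatorname{dist}(b,\text{row space of }A)/\|A\|_F.$$
Any nonzero measurement permits bounded prediction at every level. The arrangement of the measurements determines how quickly the length grows as $\alpha$ decreases.

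Number the values of each index from zero. We predict $Z_{\mathbf0}=Z_{0\cdots0}$ from a nonempty set $\Omega$ of other entries. Define the fractional matching number
$$\nu^*(\Omega)=\max\Big\{\sum_{x\in\Omega}w_x:\ w\ge0,\ \sum_{x:\,x_i=j}w_x\le1\ \text{ for all }i\text{ and all }j\ne0\Big\}.$$
Let $\ell_i$ be the number of nonzero values of index $i$ that occur in $\Omega$.

**Theorem 5 (Degrees of freedom of a pattern).** In Setting (d), put $r=\lceil d\,\nu^*(\Omega)\rceil+1$. If $p_i>r\ell_i$ for every $i$, then $\nu=\nu^*(\Omega)$.

For large matrices, $n$ entries in the target's row give $n$ degrees of freedom. The same number of entries in any one other row gives only one. For large three-way tensors, observing $Z_{110},Z_{101},Z_{011}$ gives $\nu=3/2$.

## 6 Conclusion and Discussion

For linear observations, bounded prediction at every level comes entirely from the continuous part of a symmetry. For connected groups of bounded degree, symmetry can replace a Gaussian model at a dimension-free cost in minimax length.

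Our results assume finite-dimensional data and a scalar linear target. They do not assert optimality at each individual distribution. Open questions include the exact exponent in Theorem 3 for odd $p$, practical computation of $t_\alpha$, and fields without a band limit.

## References

- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Bousias, N., Lindemann, L. and Pappas, G. (2026). eCP: Equivariant conformal prediction with pre-trained models. arXiv:2602.03986.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2018). Exact and robust conformal inference methods for predictive machine learning with dependent data. *COLT*.
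- Dobriban, E. and Lin, Z. (2023). Joint coverage regions. arXiv:2303.00203.
- Dobriban, E. and Yu, M. (2023). SymmPI: Predictive inference for data with group symmetries. arXiv:2312.16160.
- Fefferman, B., Ghosh, S. and Zhan, W. (2024). Anti-concentration for the unitary Haar measure and applications to random quantum circuits. arXiv preprint.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Fulton, W. and Harris, J. (1991). *Representation Theory*. Springer.
- Halmos, P. R. and Kakutani, S. (1958). Products of symmetries. *Bull. Amer. Math. Soc.* 64.
- Howald, J. (2001). Multiplier ideals of monomial ideals. *Trans. Amer. Math. Soc.* 353.
- Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20.
- Kassam, S. A. and Poor, H. V. (1985). Robust techniques for signal processing: A survey. *Proc. IEEE* 73.
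- Lunde, R., Yang, M., Levina, E. and Zhu, J. (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
- Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5.
- Onishchik, A. L. and Vinberg, E. B. (1990). *Lie Groups and Algebraic Groups*. Springer.
- Shao, M. and Zhang, Y. (2023). Distribution-free matrix prediction under arbitrary missing pattern. arXiv:2305.11640.
- Shen, Y. and Yu, M. (2026). Conditional predictive inference for general structured data with group symmetries. arXiv:2605.17934.
- Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing. arXiv:2608.27310.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
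- Wonenburger, M. J. (1966). Transformations which are products of two involutions. *J. Math. Mech.* 16.

## 7 Supplementary Material: Small-Ball Inequalities

A *coefficient* of $G$ is the restriction to $G$ of a linear map from $N\times N$ matrices to a Euclidean space. An example is $F(g)=Agz$. Polynomials of degree at most $d$ in the entries of a matrix are coefficients of the action on tensors of orders $0,\dots,d$. Write $\|F\|_q=(\mathbb E\|F(g)\|^q)^{1/q}$.

**Theorem 6 (Small balls for Haar measure).**

**(a)** Let $G$ be nontrivial and connected, of degree $D$. For every coefficient $F\not\equiv0$, every $q\ge1$, and every $\varepsilon>0$,
$$\mu\{\|F\|\le\varepsilon\|F\|_q\}\le C_{D,q}\,\varepsilon^{1/D}.$$
Moreover, $\|F\|_q\le C_{D,q}\|F\|_2$.

**(b)** Let $F,R$ be polynomial maps of degree at most $d$ on $SO(p)$, $p\ge5$, with $\|F\|_2=1$ and $\|R\|_2\le1$. Put $\delta=d$ if $p$ is even and both maps are homogeneous of degree $d$. Otherwise put $\delta=2d$. Then, for all $\varepsilon,t>0$,
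$$\mu\{\|F\|\le\varepsilon\}\le C_d\,\varepsilon^{1/\delta},\qquad\mu\{\|R\|>t\|F\|\}\le C_d\,t^{-1/\delta}.$$

### 7.1 A Single One-Parameter Subgroup

Nazarov's inequality states the following, for an absolute constant $K\ge1$. If $f(s)=\sum_{j=0}^{\delta}c_je^{i\lambda_js}$ with real $\lambda_j$, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|f|\le(K|I|/|E|)^{\delta}\sup_E|f|.$$
It extends to vector-valued $f$ by pairing with a unit vector that attains the supremum on $I$.

**Lemma 1.** Let $X$ belong to the Lie algebra, and let $F$ be continuous. Suppose that $F(e^{sX}g)=\sum_\lambda e^{i\lambda s}F_\lambda(g)$, over a fixed set of at most $\delta+1$ real frequencies, with $\delta\ge1$. Put $M(g)=\sup_s\|F(e^{sX}g)\|$. Then $\|M\|_q\le(\delta+1)\|F\|_q$.

Further, let $\varphi,\tau\ge0$ be measurable and invariant under the flow $g\mapsto e^{sX}g$. If $\varphi$ is bounded and vanishes on $\{M=0\}$, then
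$$\mathbb E\big[\varphi\,\mathbf 1\{\|F\|\le\tau\}\big]\le K\,\mathbb E\big[\varphi\,(\tau/M)^{1/\delta}\big].\tag{4}$$

*Proof.* The function $F_\lambda(g)$ is the long-time average of $e^{-i\lambda s}F(e^{sX}g)$. Thus $\|F_\lambda\|_q\le\|F\|_q$. The first claim follows from $M\le\sum_\lambda\|F_\lambda\|$.

Fix $g$ with $M(g)>0$, and let $M_T$ be the supremum over $|s|\le T$. For large $T$, Nazarov's inequality bounds the fraction of $s\in[-T,T]$ with $\|F(e^{sX}g)\|\le\tau(g)$ by $K(\tau(g)/M_T)^{1/\delta}$.

By invariance, the left side of (4) is the expectation of $\varphi$ times this fraction. Since $M_T\to M$, the reverse Fatou lemma gives (4). ∎

### 7.2 Proof of Theorem 6(a)

Normalize $\|F\|_q=1$. For $X\ne0$, Lemma 1 applies with $\delta=\delta(X)$.

**Step 1: Values at two points are comparable.** Taking $\tau=M/t$ and $\varphi=\mathbf 1\{M>0\}$ in (4) gives
$$\mu\{\|F(e^Xg)\|>t\|F(g)\|\}\le Kt^{-1/\delta(X)}.$$
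Factor $h$ as in Definition 1, omitting zero generators, so that there are at most $D$ factors. Use the threshold $t^{\delta(X_j)/D}$ for factor $j$. Every intermediate point has law $\mu$. A union bound gives, for all $h\in G$ and $t\ge1$,
$$\mu\{\|F(hg)\|>t\|F(g)\|\}\le DKt^{-1/D}.\tag{5}$$

**Step 2: The median is not small.** Let $\rho(E)=\int_E\|F\|^q\,d\mu$. Pointwise,
$$\|F(e^Xg)\|^q\le t^q\|F(g)\|^q+M(g)^q\,\mathbf 1\{\|F(g)\|\le M(g)/t\}.$$
Integrate over $E$ and apply Lemma 1 with $\varphi=M^q$. For $\delta(X)\le D$, this gives $\rho(e^XE)\le\omega(\rho(E))$, where
$$\omega(x)=\inf_{t\ge1}\big\{t^qx+K(D+1)^qt^{-1/D}\big\}.$$
The function $\omega$ is nondecreasing, satisfies $\omega(x)\ge x$, and tends to zero as $x\downarrow0$. Writing $\omega^{\circ D}$ for its $D$-fold iterate, we obtain $\rho(hE)\le\omega^{\circ D}(\rho(E))$ for every $h$.

The average of $\rho(hE)$ over $h\sim\mu$ equals $\mu(E)$. Therefore
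$$\mu(E)\le\omega^{\circ D}(\rho(E)).$$
Choose $\eta>0$, depending only on $D$ and $q$, with $\omega^{\circ D}(\eta^q)\le1/2$. Taking $E=\{\|F\|\le\eta\}$ shows that $\mu\{\|F\|>\eta\}\ge1/2$. In particular $\|F\|_2\ge\eta/\sqrt2$, which is the norm comparison.

**Step 3: Conclusion.** Let $h\sim\mu$ be independent of $g$. Then $hg$ and $g$ are independent. For $\varepsilon\le\eta$, inequality (5) gives
$$\tfrac12\mu\{\|F\|\le\varepsilon\}\le P\{\|F(hg)\|>\eta,\ \|F(g)\|\le\varepsilon\}\le DK(\varepsilon/\eta)^{1/D}.$$
For $\varepsilon>\eta$, the claim is trivial after enlarging the constant. ∎

### 7.3 Proof of Theorem 6(b)

Part (a) loses in the exponent because it crosses several circles. We now show that the supremum over one random circle is much less likely to be small than a single value is. Only one circle then contributes to the exponent.

Let $J$ be block diagonal, with $\lfloor p/2\rfloor$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and a final zero if $p$ is odd. The entries of $e^{sJ}$ are combinations of $1$, $\cos s$, and $\sin s$, with no constant term when $p$ is even. Hence Lemma 1 applies to $F$ and $R$, with the stated $\delta$, for every $X=kJk^{-1}$.

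Put $\sigma=e^{\pi J/2}$, so that $|\operatorname{tr}\sigma|\le1$. For $k$ uniform on $SO(p)$, define
$$Tf(g)=\mathbb E_k\,f(k\sigma k^{-1}g).$$

**Step 1: A bounded number of steps mixes low degrees.** Let $\mathcal P$ be the space of polynomial functions of degree at most $2d$ on $SO(p)$. Its dimension $\Delta$ is at most $p^{6d}$. By Schur's lemma, the norm of $T$ on the mean-zero part of $\mathcal P$ is
$$\vartheta=\max_\chi|\chi(\sigma)|/\chi(I),$$
over the nontrivial irreducible characters occurring in $\mathcal P$.

For every $p\ge5$, we have $\vartheta<1$. Otherwise $\sigma$ would act as a scalar in a nontrivial representation. That representation is faithful on the simple Lie algebra $\mathfrak{so}(p)$, so $\sigma$ would be central, which it is not.

For $p>4d+1$, these characters are indexed by partitions $\lambda$ with $1\le|\lambda|\le2d$. Weyl's formula (Fulton and Harris, 1991, §24.2) reads
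$$\chi_\lambda=\det\big(\mathsf h_{\lambda_i-i+j}-\mathsf h_{\lambda_i-i-j}\big),$$
where the $\mathsf h_j$ are the complete symmetric polynomials in the eigenvalues. Its part of highest degree is the Schur polynomial.

Thus $\chi_\lambda(g)$ is a polynomial in the traces $\operatorname{tr}(g^j)$, with coefficients independent of $p$. It contains a positive multiple of $(\operatorname{tr}g)^{|\lambda|}$, and every other term has fewer than $|\lambda|$ trace factors. Evaluating at $I$ and at $\sigma$ gives $\vartheta\le C_d/p$ for large $p$. Together with $\vartheta<1$ for the remaining $p$, this yields $m=m(d)$ such that $\Delta\vartheta^{2m}\le1/2$ for all $p\ge5$.

The sum of squares of an orthonormal basis of $\mathcal P$ is constant, by translation invariance. Hence $\|f\|_\infty\le\sqrt\Delta\,\|f\|_2$ on $\mathcal P$. The function $Q=\|F\|^2$ is nonnegative with mean one, so $\|Q\|_2^2\le\|Q\|_\infty$, and thus $\|Q\|_2\le\sqrt\Delta$. It follows that
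$$\|(T^*T)^mQ-1\|_\infty\le\Delta\vartheta^{2m}\le1/2.\tag{6}$$

**Step 2: Small values rarely persist.** We can write $(T^*T)^mf(g)=\mathbb Ef(wg)$, where $w$ is a product of $2m$ independent random conjugates of $\sigma^{\pm1}$.

For fixed $g$, the map $F(wg)$ is a polynomial of degree at most $4md$ on $SO(p)^{2m}$. By (6), its second moment is at least $1/2$. Put $E=\{\|F\|\le\varepsilon\}$, with $\varepsilon\le1$. Part (a) and Proposition 1 give
$$\sup_g\ (T^*T)^m\mathbf 1_E(g)\le C_d\,\varepsilon^{1/(32md)}.$$
Cauchy–Schwarz, followed by Jensen's inequality for the spectral measure of $T^*T$, yields
$$\langle\mathbf 1_E,T\mathbf 1_E\rangle\le\mu(E)\left(\frac{\langle\mathbf 1_E,(T^*T)^m\mathbf 1_E\rangle}{\mu(E)}\right)^{1/(2m)}\le C_d\,\varepsilon^\gamma\mu(E),$$
where $\gamma=1/(64m^2d)$. The final bound is trivial if $\mu(E)=0$.

Let $M(g,k)$ be the supremum in Lemma 1 for $X=kJk^{-1}$. It is positive almost surely. If $M\le\varepsilon$, then both $g$ and $k\sigma k^{-1}g$ belong to $E$. Therefore
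$$P\{M\le\varepsilon\}\le C_d\,\varepsilon^\gamma\,\mu\{\|F\|\le\varepsilon\}.\tag{7}$$

**Step 3: Iteration.** Apply (4) with $\tau=\varepsilon$ and $\varphi=\mathbf 1\{M>\varepsilon\}$, and average over $k$. Adding the event $\{M\le\varepsilon\}$ gives, for $0<\beta\le1/\delta$,
$$\mu\{\|F\|\le\varepsilon\}\le K\varepsilon^\beta\,\mathbb EM^{-\beta}.\tag{8}$$
Suppose that the small-ball bound holds with exponent $\beta_0$ and a constant $C_d$. This is trivial for $\beta_0=0$. By (7), $\mathbb EM^{-\beta_0-\gamma/2}\le C_d$. By (8), the exponent improves to $\min\{\beta_0+\gamma/2,1/\delta\}$.

After a number of iterations depending only on $d$, we reach $1/\delta$. This proves the first claim. One more use of (7) gives
$$\mathbb EM^{-1/\delta-\gamma/2}\le C_d.\tag{9}$$

Finally, let $M_R$ be the corresponding supremum for $R$. Taking $\tau=M_R/t$ in (4),
$$\mu\{\|R\|>t\|F\|\}\le Kt^{-1/\delta}\,\mathbb E(M_R/M)^{1/\delta}.$$
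Lemma 1, part (a), and Proposition 1 give $\|M_R\|_q\le C_{d,q}$ for every $q\ge1$. Hölder's inequality and (9) therefore bound the last expectation by $C_d$. ∎

## 8 Proofs

### 8.1 Proof of Proposition 1

An involution in $SO(p)$ has an even-dimensional $(-1)$-eigenspace. It is therefore $e^X$ for a skew-symmetric $X$ with eigenvalues in $\{0,\pm i\pi\}$.

Every element of $SO(p)$ is a product of rotations in mutually orthogonal planes, and each planar rotation is a product of two reflections. Treating an even number of planes simultaneously gives two involutions in $SO(p)$. If one plane remains, extend each of its two reflections by $-1$ on a common third direction. Thus four involutions suffice when $p\ge3$.

Do this simultaneously in all factors. On tensors of order at most $d$, each of the four generators has eigenvalues in $i\pi\{-d,\dots,d\}$. Hence $D\le8d$.

For $U(p)$, diagonalize $h$ with eigenvalues $e^{i\theta_j}$, and put $\phi_j=\theta_1+\dots+\theta_j$. Then $h$ is the product of the blocks $\operatorname{diag}(e^{i\phi_j},e^{-i\phi_j})$ in positions $j,j+1$, for $j<p$, and of $\operatorname{diag}(1,\dots,1,e^{i\phi_p})$.

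Each block is a product of two antidiagonal unitary involutions. Grouping odd and even $j$ gives five factors in all. The real generator of each has spectrum in $\{0,\pm i\theta\}$ for some $\theta$, so $D\le10d$. ∎

### 8.2 Proof of Theorem 1

**Part 2.** Suppose that a rule has finite length almost surely under $N(0,I)$. Fix a flag, with $V_j=\operatorname{span}(e_1,\dots,e_j)$. Partition the event in (3) into sets $E_j$, according to the first $j$ with $b^\top ge_j\ne0$. On $E_j$, we have $AgV_j=\{0\}$.

Consider the invariant vector
$$Z=\xi+\sum_jT_j\eta_j\,ge_j,$$
where $\xi\sim N(0,I)$, $\eta_j\sim N(0,1)$, and $g$ are independent. The law of $AZ$ is absolutely continuous with respect to that of $A\xi$, so the length is still finite almost surely.

On $E_j$, the observation does not involve $\eta_1,\dots,\eta_j$. Integrating over $\eta_j$ gives
$$P\{\text{coverage},\ g\in E_j\}\le\mathbb E\Big[\mathbf 1_{E_j}\min\Big\{1,\frac{|\mathcal C(AZ,U)|}{T_j|b^\top ge_j|}\Big\}\Big].$$
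The right side does not depend on $T_1,\dots,T_{j-1}$, and it tends to zero as $T_j\to\infty$. Choose $T_N,T_{N-1},\dots,T_1$ in turn, making each term arbitrarily small. The worst-case miscoverage is then at least $\sum_j\mu(E_j)$. Taking the supremum over flags shows that it is at least $\alpha^*$.

The laws $N(0,s^2I)$, $s>0$, all have the same null sets. So $W(\alpha)=\infty$ for $\alpha<\alpha^*$.

**Part 1.** The function $H$ is nonincreasing, and the preceding argument gives $H(t)\ge\alpha^*$.

For the reverse inequality, take $t_k\to\infty$ and vectors $z_k$ attaining $H(t_k)$ to within $1/k$. Along a subsequence,
$$z_k=\sum_{j=1}^rc_{kj}e_j,\qquad c_{kj}>0,\qquad c_{k,j+1}/c_{kj}\to0,$$
for some $r\ge0$ and orthonormal $e_1,\dots,e_r$. To see this, let $e_1$ be a limit of $z_k/\|z_k\|$, project onto $e_1^\perp$, and repeat until the remainder vanishes. Extend these vectors to a basis, and consider its flag.

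Fix $g$ outside the event in (3). If $AgV_r=\{0\}$, then $b^\top gz_k=0$. Otherwise, let $j$ be the first index with $Age_j\ne0$. Then $b^\top ge_i=0$ for $i<j$. Consequently $|b^\top gz_k|=O(c_{kj})$, while $\|Agz_k\|\sim c_{kj}\|Age_j\|$.

In both cases, $|b^\top gz_k|\le t_k\|Agz_k\|$ for large $k$. The reverse Fatou lemma gives $\lim H(t)\le\alpha^*$. For finite $G$, the function $H$ takes finitely many values, so it reaches its limit.

**Part 3.** By analyticity, each condition in (3) holds almost everywhere or almost nowhere on each component. This gives the first assertion.

On the component $G_0h$, the map $Ag$ vanishes identically on $V_j$ exactly when $hV_j\perp\mathcal U_0$. If $b\in\mathcal U_0$, then $b^\top g$ also vanishes on $V_j$ throughout that component. So $\alpha^*=0$.

If $b\notin\mathcal U_0$, let $V_1$ be spanned by the projection of $b$ onto $\mathcal U_0^\perp$. The event in (3) then contains almost all of $G_0$. ∎

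### 8.3 Proof of Theorem 2

If $b\notin\mathcal U$, large multiples of the projection onto $\mathcal U^\perp$ show that $\kappa=\infty$.

Let $b\in\mathcal U$. Compressing $\Sigma$ to $\mathcal U$ changes nothing in (1). On $\mathcal U$, the matrix $\mathbb E[g^\top A^\top Ag]$ is positive definite. The feasible covariances there form a compact convex set containing a positive multiple of the identity.

The function $r_a^\top\Sigma r_a$ is convex in $a$ and linear in $\Sigma$. The minimax theorem gives
$$\kappa^2=\min_a\max_\Sigma r_a^\top\Sigma r_a.$$
The minimum is attained because the maximum dominates a positive multiple of $\|r_a\|^2$.

Invariant covariances are exactly the finite sums of matrices $\mathbb E[gzz^\top g^\top]$. Hence (2) holds, and a minimizer satisfies
$$\mathbb E(r_a^\top gz)^2\le\kappa^2\,\mathbb E\|Agz\|^2\qquad\text{for every }z.\tag{10}$$

**Upper bound.** If $\mathbb E\|Agz\|^2=0$, then $\psi$ vanishes on the orbit. Otherwise, scale $z$ so that this expectation is one.

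By (10) and Markov's inequality, $|r_a^\top gz|\le\kappa\sqrt{2/\alpha}$ outside probability $\alpha/2$. By Theorem 6(a), $\|Agz\|\ge c_D\alpha^D$ outside probability $\alpha/2$. Thus $t_\alpha\le C_D\alpha^{-D-1/2}\kappa$. Also $W(\alpha)\le2t_\alpha$, because $\mathbb E\|AZ\|\le1$ for the laws defining $W$.

**Lower bound.** Take a feasible Gaussian law with conditional standard deviation $s>0$. Put $q=\Phi^{-1}(1-\alpha/2)$ and $\lambda=\Phi'(q)/s$. If $f_y$ is the conditional density of the target, every measurable set $S$ satisfies
$$\int_S(f_y-\lambda)\le\int(f_y-\lambda)_+=1-\alpha-2qs\lambda.$$
Taking expectations and using validity gives $\mathbb E|\mathcal C|\ge2qs$. Now take the supremum over feasible covariances. ∎

### 8.4 A General Lower Bound

**Lemma 2.** Suppose that $A$ has $n$ orthonormal rows and $Ab=0$. If an invariant vector $S$ satisfies
$$P\{\|AS\|\le1,\ |b^\top S|\ge t\}\ge2\alpha,$$
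then $W(\alpha)\ge t/(4e\sqrt n)$.

*Proof.* Let $Z=\xi+\lambda S$, with $\xi\sim N(0,I)$, $\lambda\sim\mathrm{Unif}[0,1]$, and $S$ independent. This vector is invariant. A valid rule has coverage at least $1/2$ conditionally on the displayed event. Fix a value $s$ of $S$ in that event with conditional coverage at least $1/2$.

The variables $b^\top\xi$ and $A\xi$ are independent. The likelihood ratio of $N(\lambda As,I)$ to $N(0,I)$ has second moment at most $e$. Cauchy–Schwarz, followed by integration over $\lambda$, gives
$$\frac14\le e\,P\{b^\top\xi+\lambda b^\top s\in\mathcal C(A\xi,U)\}\le\frac et\,\mathbb E|\mathcal C(A\xi,U)|.$$
Since $\mathbb E\|A\xi\|^2=n$, and rescaling a valid rule preserves validity, the claim follows. ∎

### 8.5 Proof of Theorem 3

For part 1, the cases $\kappa=0$ and $\mathbb E\|Agz\|^2=0$ are immediate from (10). Otherwise, normalize $\mathbb E\|Agz\|^2=1$. The maps $F(g)=Agz$ and $R(g)=r_a^\top gz/\kappa$ are homogeneous of degree $d$ in the entries of the rotation. By (10), $\|R\|_2\le1$. Theorem 6(b) gives $t_\alpha\le C_d\alpha^{-\delta}\kappa$.

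For part 2, the observed and target entries have equal variances under every invariant covariance, so $\kappa\le1$. Taking $\Sigma=I$ gives equality.

Let $S=(10\alpha)^{-d}\zeta^{\otimes d}$, where $\zeta\sim N(0,I_p)$, and set any other tensors to zero. For $\alpha\le1/10$,
$$P\{|\zeta_1|\le10\alpha,\ |\zeta_2|\ge1\}\ge(0.68)(10\alpha)(0.31)>2\alpha.$$
Apply Lemma 2 with $n=1$ and $t=(10\alpha)^{-d}$. ∎

### 8.6 Proof of Theorem 4

Constants here may depend on $(G,A,b)$. Replace $A$ by a matrix with orthonormal rows and the same row space. Replace $b$ by its component orthogonal to that space. These changes alter $W$, and the argument of $H$ for large $t$, by bounded factors. We now have $Ab=0$ and $b\neq0$.

**Step 1: Polynomial bounds.** Standard Gaussian data give $H(t)\ge ct^{-n}$. Taking $z=b$, and $g$ within distance $c/t$ of the identity, gives $H(t)\ge ct^{-\dim G}$.

Since $b\in\mathcal U$, we have $|b^\top hz|\le C(\mathbb E\|Agz\|^2)^{1/2}$ for all $h\in G$ and all $z$. Theorem 6(a) therefore gives $H(t)\le Ct^{-1/D}$.

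**Step 2: A rational exponent.** We use the following standard facts (Onishchik and Vinberg, 1990; Bochnak et al., 1998).

- Compact matrix groups are real algebraic sets.
- The supremum of a bounded semialgebraic family is semialgebraic in the remaining parameters. So is the length of a semialgebraic family of subsets of $[0,1]$.
- An eventually positive semialgebraic function of $t$ is asymptotic to a constant times a rational power of $t$.

Put $m=\dim G$. Local projections onto tangent spaces give finitely many semialgebraic charts $[0,1]^m\to G$ covering $G$. In each chart, Haar measure has density bounded above and below.

In one chart, let $w_0(x;z,t)$ be the indicator of $|b^\top gz|>t\|Agz\|$. Eliminate $x_1,\dots,x_m$ successively by setting
$$w_j=\sup_{\lambda>0}\ \lambda\,\big|\{x_j\in[0,1]:w_{j-1}>\lambda\}\big|.$$
Each $w_j$ is semialgebraic, and Markov's inequality gives $w_m\le\int w_0\,dx$. For $0<\theta<1$,
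$$\int w_{j-1}^\theta\,dx_j\le\int_0^\infty\theta\lambda^{\theta-1}\min\{1,w_j/\lambda\}\,d\lambda=\frac{w_j^\theta}{1-\theta}.$$
Since $w_0^\theta=w_0$, it follows that $\int w_0\,dx\le(1-\theta)^{-m}w_m^\theta$.

Let $w(t)$ be the supremum of $w_m$ over $z$ and the charts. It is semialgebraic, and
$$c\,w(t)\le H(t)\le C(1-\theta)^{-m}w(t)^\theta.$$
Hence $w(t)\sim ct^{-\nu}$ for a rational $\nu$, and $H(t)=t^{-\nu+o(1)}$. Step 1 gives the stated bounds on $\nu$.

**Step 3: Length.** The intervals $\pm t\|y\|$ give $W(\alpha)\le\alpha^{-1/\nu+o(1)}$.

Conversely, for large $t$, choose $z$ with $\mu\{|b^\top gz|>t\|Agz\|\}\ge ct^{-\nu}$. Because $b\in\mathcal U$, we can normalize $\mathbb E\|Agz\|^2=1$. By Markov's inequality and Theorem 6(a), $\|Agz\|$ lies in $[t^{-2\nu D},t^\nu]$ outside probability $O(t^{-2\nu})$.

This range contains $O(\log t)$ dyadic scales. For one of them, say $s$,
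$$\mu\{\|Agz\|\le s,\ |b^\top gz|\ge ts/2\}\ge ct^{-\nu}/\log t.$$
Lemma 2, with $S=gz/s$, gives $W(\alpha)\ge t/(8e\sqrt n)$ whenever $2\alpha\le ct^{-\nu}/\log t$. This is the matching lower bound. ∎

### 8.7 Proof of Theorem 5

Write $\nu^*=\nu^*(\Omega)$. Regard the pairs $v=(i,j)$, $j\ne0$, that occur in $\Omega$ as vertices. An entry $x$ defines the nonempty edge $e(x)=\{(i,x_i):x_i\ne0\}$. Theorem 4 applies by irreducibility, so it suffices to find the exponent of $H$. Constants here do not depend on $z$ or $t$.

**The bound $\nu\le\nu^*$.** Linear programming duality gives $y_v\ge0$ with $\sum_vy_v=\nu^*$ and $\sum_{v\in e(x)}y_v\ge1$ for every $x\in\Omega$.

Let $Z=\zeta_1\otimes\dots\otimes\zeta_d$, with independent standard Gaussian factors. For $s\ge1$, consider the event that $|\zeta_v|\le s^{-y_v}$ for every vertex $v$, and $1\le|\zeta_{i,0}|\le2$ for every $i$. It has probability at least $cs^{-\nu^*}$. On it, $|Z_{\mathbf0}|\ge1$ and $|Z_x|\le2^d/s$ for all $x\in\Omega$. Hence $H(t)\ge ct^{-\nu^*}$.

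**The bound $\nu\ge\nu^*$.** Let $Z=gz$ with $z\ne0$. Every entry is nonzero almost surely, by analyticity and because product tensors span the space.

Assign to each vertex $(i,j)$ a block of $r$ values of index $i$ containing $j$. Since $p_i>r\ell_i$, the blocks can be chosen disjoint and avoiding zero. Rotate them by independent uniform elements of $SO(r)$, obtaining $Z'=_dZ$ with $Z'_{\mathbf0}=Z_{\mathbf0}$.

Let $Z^{(x)}$ be the subtensor whose $i$th index is zero if $x_i=0$, and otherwise ranges over the block of $(i,x_i)$. Then
$$Z'_x=\Big\langle Z^{(x)},\bigotimes_{v\in e(x)}u_v\Big\rangle,$$
where the $u_v$ are independent uniform unit vectors in $\mathbb R^r$.

Fix $\theta\in(0,1)$. For a uniform unit vector $u$, we have $\mathbb E|\langle v,u\rangle|^{-\theta}=C\|v\|^{-\theta}$. Integrate one vector at a time, retaining a slice of largest norm after each step. This gives
$$\mathbb E\big[|Z'_x|^{-\theta}\mid Z\big]\le C\|Z^{(x)}\|^{-\theta}.$$

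Finner's (1992) inequality states that $\mathbb E\prod_xf_x^{w_x}\le\prod_x(\mathbb Ef_x)^{w_x}$. It applies when each $f_x\ge0$ depends only on the independent variables $(u_v)_{v\in e(x)}$, and the nonnegative weights at each vertex sum to at most one. Apply it conditionally on $Z$, with $f_x=|Z'_x|^{-\theta}$ and an optimal fractional matching. Since $|Z'_x|\le\|AZ'\|$, we obtain
$$\mathbb E\Big(\frac{|Z_{\mathbf0}|}{\|AZ\|}\Big)^{\theta\nu^*}\le C\sum_{x\in\Omega}\mathbb E\Big(\frac{|Z_{\mathbf0}|}{\|Z^{(x)}\|}\Big)^{\theta\nu^*}.\tag{11}$$

Pass from $Z_{\mathbf0}$ to $Z^{(x)}$ by replacing one zero index at a time with its block. This writes each ratio on the right as a product of at most $d$ ratios. Each factor compares the norm of one row with that of the other $r$ rows, in a matrix whose law is left-invariant under $SO(r+1)$.

Let $s_1$ be the largest singular value of this matrix. A corresponding left singular vector $u$ can be taken uniform on the sphere in $\mathbb R^{r+1}$. The numerator is at most $s_1$, and the denominator is at least $s_1\|(u_1,\dots,u_r)\|$. So the factor exceeds $s$ with probability at most $Cs^{-r}$.

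Because $d\theta\nu^*<r$, Hölder's inequality bounds (11) uniformly in $z$. Markov's inequality gives $H(t)\le Ct^{-\theta\nu^*}$. Letting $\theta\uparrow1$ completes the proof. ∎
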